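\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf A Four-Point Proof of the SDP Relaxation Gap for\\
Submodular Box-Constrained Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Wang proved that, in dimension $n\ge4$, the semidefinite programming
(SDP) relaxation of normalized submodular box-constrained quadratic programming
(BCQP) has worst-case gap $\Omega(n/(m+1)^2)$ after any $m$ valid linear cuts
are added. They also proved a gap of $\lfloor n/4\rfloor/100$ against all cuts
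from the Boolean quadric polytope (BQP). We give a short, self-contained proof
of both results from a single certificate: the moments of a distribution on
four points of the box, with one diagonal entry lowered. BQP valid cuts do not
involve that entry. For general cuts, rescaling one coordinate gives $m+1$
candidate points, of which each cut removes at most one. The proof needs only
the Cauchy--Schwarz inequality and the pigeonhole principle, and it gives the
explicit bounds $\lfloor n/4\rfloor/(1536(m+1)^2)$ and $\lfloor n/4\rfloor/96$.

\medskip
\noindent\textbf{Keywords:} submodular quadratic programming; semidefinite
relaxation; valid inequalities; hiding sets
\end{abstract}

\section{Introduction}

Submodularity makes it possible to approximate the global minimum of many
nonconvex functions on a box \citep{bach}. The quadratic case, submodular BCQP,
is the problem
\begin{equation}\label{eq:qp}
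\min_{x\in[0,1]^n}\ x^\top Qx+c^\top x,
\end{equation}
where $Q$ is symmetric with nonpositive off-diagonal entries. Let
$\mathcal N_\infty^n$ be the set of such instances $(Q,c)$ whose entries all
lie in $[-1,1]$. Replacing $xx^\top$ by a matrix variable $X$ and adding valid
linear cuts $\ell_1,\dots,\ell_m$ (Definition~\ref{def:cut}) gives the
relaxation
\begin{equation}\label{eq:sdp}
\inf_{(x,X)\in\mathcal S_n}\ Q\bullet X+c^\top x
\quad\text{s.t.}\quad \ell_i(x,X)\ge0,\quad i=1,\dots,m,
\end{equation}
where $\mathcal S_n$ is the convex set
\[
\mathcal S_n:=\left\{(x,X):\begin{pmatrix}1&x^\top\\x&X\end{pmatrix}\succeq0\right\}
=\{(x,X):X-xx^\top\succeq0\}.
\]
The \emph{relaxation gap} is the value of \eqref{eq:qp} minus the value of
\eqref{eq:sdp}. The cuts are fixed before the instance is chosen.

\citet[Theorems 3 and 4]{zw} showed that for $n\ge4$ some instance in
$\mathcal N_\infty^n$ has gap $\Omega(n/(m+1)^2)$, and gap at least
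$\lfloor n/4\rfloor/100$ when all cuts are BQP valid. Each bound has its own
numerically found certificate. The first also requires a perturbation analysis
of the minimizer, a conic description of the cuts that vanish on a face of the
box, an equivalence of norms, and the multivariate Remez inequality. This
suggests a question:
\begin{quote}\centering
\emph{Can both bounds be obtained, with explicit constants,\\
from one certificate and an elementary argument?}
\end{quote}
We show that they can. The key is a certificate in dimension four that agrees
with the moments of a distribution on the box \emph{except in the entry
$X_{22}$}. The amount by which it can violate a valid cut is then bounded in
terms of one number, the coefficient of $X_{22}$ in the cut. For a BQP valid cut
this number is zero. For a general cut, the same number measures the curvature
of the cut along the $x_2$ direction, so it forces the cut to have slack at one
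of any two well separated points on a segment in that direction. Balancing the
violation against the slack gives the rate $1/(m+1)^2$.

Sections~\ref{sec:bqp} and~\ref{sec:general} carry this out for $n=4$.
Section~\ref{sec:n} deduces, for all $n\ge4$, a gap of
$\lfloor n/4\rfloor/(1536(m+1)^2)$ for $m$ general cuts
(Theorem~\ref{thm:general-n}) and of $\lfloor n/4\rfloor/96$ for BQP valid cuts
(Theorem~\ref{thm:bqp-n}).

\section{Preliminaries and related literature}

\subsection{Preliminary concepts}

\noindent\textbf{Valid linear cuts.} We write an affine function of $(x,X)$ as
\begin{equation}\label{eq:cut}
\ell(x,X)=c_0+\sum_i b_ix_i+\sum_i d_iX_{ii}+\sum_{i<j}h_{ij}X_{ij}.
\end{equation}

\begin{definition}\label{def:cut}
The cut $\ell\ge0$ is \emph{valid} if $\ell(x,xx^\top)\ge0$ for all
$x\in[0,1]^n$. It is \emph{BQP valid} if, in addition, $d_1=\dots=d_n=0$.
\end{definition}

The BQP valid cuts are the valid inequalities of the Boolean quadric polytope
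\citep{padberg,bl}, such as the McCormick and triangle inequalities. On their
own they leave $X_{ii}$ unbounded above. We therefore prove the BQP bound for
the larger class of valid cuts with all $d_i\le0$, which also contains
$X_{ii}\le x_i$.

\medskip
\noindent\textbf{Moments with a lowered diagonal.} Let $W$ be a random vector
in $[0,1]^n$ and let $\sigma\in\R^n$. Since $\ell$ is affine,
\begin{equation}\label{eq:lower}
\ell\bigl(\E W,\ \E[WW^\top]-\Diag(\sigma)\bigr)
=\E\,\ell(W,WW^\top)-\sum_i d_i\sigma_i .
\end{equation}
For a valid cut, $\ell(W,WW^\top)\ge0$ at every outcome of $W$.

\subsection{Related literature}

For submodular BCQP, exact SDP relaxations are known when $c\le0$ \citep{kk}
and when $n\le3$ \citep{bnw}. The latter paper also shows that its relaxation
fails for $n=4$.

The closest work is \citet{zw}, to whom the two lower bounds are due. We use
none of their results, but we do use several of their ideas. Our base instance
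is the member $(a,b)=(1,1/2)$ of their parameterized family. The plan of moving
a minimizer to a place where the cuts have slack, and mixing it with a small
multiple of a certificate, is theirs. So are the two duplication schemes of
Section~\ref{sec:n}. What we add is the certificate of
Proposition~\ref{prop:cert} and the one-dimensional argument of
Section~\ref{sec:general} that it permits.

Two devices in that argument come from other settings. Counting inequalities by
means of points no two of which are removed by the same inequality is the
hiding set method of \citet{kw}. Escaping a fixed relaxation by diagonal
scaling was used for copositive matrices by \citet{ddgh}.

\section{A gap of $1/96$ for BQP valid cuts in dimension $n=4$}\label{sec:bqp}

\subsection{The base instance}

Define $(\bar Q,\bar c)\in\mathcal N_\infty^4$ by
\[
\bar Q=\begin{pmatrix}
1&-1&0&0\\-1&1&-1&0\\0&-1&1&-\frac12\\0&0&-\frac12&\frac14
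\end{pmatrix},\qquad
\bar c=\begin{pmatrix}1\\1\\0\\0\end{pmatrix}.
\]
Its objective function is
\[
f(x)=x^\top\bar Qx+\bar c^\top x
=\Bigl(x_1-x_2+\frac12\Bigr)^2+\Bigl(x_3-\frac{x_4}2\Bigr)^2
-\frac14+2x_2(1-x_3).
\]
As we will rescale $x_2$, we need its sign on a set larger than the box.

\begin{proposition}\label{prop:nonneg}
If $x_1,x_2\ge0$ and $x_3,x_4\le1$, then $f(x)\ge0=f(0)$.
\end{proposition}

\begin{proof}
Put $u=x_2-x_1$ and $v=\frac12-x_3+\frac{x_4}2$. Then $u\le x_2$,
$v\le1-x_3$, and
\[
f(x)=\bigl(\tfrac12-u\bigr)^2+\bigl(\tfrac12-v\bigr)^2-\tfrac14+2x_2(1-x_3).
\]
The last term is nonnegative. If $u\le0$ or $v\le0$, one of the squares is at
least $\frac14$ and we are done. Otherwise $x_2(1-x_3)\ge uv$, which gives
$f(x)\ge(u+v-\frac12)^2$.
\end{proof}

\subsection{A four-point certificate}

Let $Z$ be the random vector in $[0,1]^4$ that equals $z^i$ with probability
$\mu_i$, where
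\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cccc}
i&1&2&3&4\\\hline
z^i&(\frac14,1,1,1)&(0,0,\frac34,1)&(0,0,0,0)&(1,0,1,0)\\
\mu_i&\frac38&\frac38&\frac{15}{64}&\frac1{64}\\
f(z^i)&\frac1{16}&\frac1{16}&0&3
\end{array}
\]
With $e_2=(0,1,0,0)^\top$, set
\begin{equation}\label{eq:cert}
\bar x=\E Z,\qquad \bar X=\E[ZZ^\top]-\frac5{48}\,e_2e_2^\top .
\end{equation}

\begin{proposition}\label{prop:cert}
We have $(\bar x,\bar X)\in\mathcal S_4$ and
$\bar Q\bullet\bar X+\bar c^\top\bar x=-1/96$.
\end{proposition}

\begin{proof}
The table gives $e_2=z^1-z^2+\frac14z^3-\frac14z^4$. The coefficients
$\beta=(1,-1,\frac14,-\frac14)$ sum to zero, so also
$e_2=\sum_i\beta_i(z^i-\bar x)$. For every $a\in\R^4$, the Cauchy--Schwarz
inequality yields
\[
(a^\top e_2)^2
\le\Bigl(\sum_i\frac{\beta_i^2}{\mu_i}\Bigr)
\sum_i\mu_i\bigl(a^\top(z^i-\bar x)\bigr)^2
=\frac{48}5\,a^\top\Cov(Z)\,a,
\]
because $\frac83+\frac83+\frac4{15}+4=\frac{48}5$. Hence
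$\bar X-\bar x\bar x^\top=\Cov(Z)-\frac5{48}e_2e_2^\top\succeq0$. The objective
value is
$\E f(Z)-\frac5{48}\bar Q_{22}=\frac3{32}-\frac5{48}=-\frac1{96}$.
\end{proof}

By \eqref{eq:lower}, the point $(\bar x,\bar X)$ satisfies every valid cut with
$d_2\le0$. The two propositions thus prove the following.

\begin{theorem}\label{thm:bqp-4}
Let $n=4$. For any family of valid cuts with $d_2\le0$, in particular for any
family of BQP valid cuts, the instance $(\bar Q,\bar c)$ has relaxation gap at
least $1/96$.
\end{theorem}

\section{An $\Omega(1/m^2)$ gap for $m$ general cuts in dimension $n=4$}
\label{sec:general}

A single general cut closes the gap of any one instance, so we now need a
family of instances. For $t\in(0,1]$, let
\[
D_t=\Diag(1,t,1,1),\qquad
Q_t=t^2D_t^{-1}\bar QD_t^{-1},\qquad c_t=t^2D_t^{-1}\bar c .
\]
This multiplies each entry of $(\bar Q,\bar c)$ by $1$, $t$ or $t^2$, so
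$(Q_t,c_t)\in\mathcal N_\infty^4$. The objective is $t^2f(x_1,x_2/t,x_3,x_4)$,
and its minimum over the box is $0$ by Proposition~\ref{prop:nonneg}.

For a certificate, we mix $(\bar x,\bar X)$ with the point
$p=(\frac12,1,1,1)^\top$, at which $f(p)=0$, and then rescale. Fix
$\epsilon\in(0,\frac14]$ and put
\[
x(t)=D_t\bigl((1-\epsilon)p+\epsilon\bar x\bigr),\qquad
X(t)=D_t\bigl((1-\epsilon)pp^\top+\epsilon\bar X\bigr)D_t .
\]
The set $\mathcal S_4$ is convex and is preserved by
$(x,X)\mapsto(D_tx,D_tXD_t)$. Proposition~\ref{prop:cert} therefore gives
\begin{equation}\label{eq:value}
(x(t),X(t))\in\mathcal S_4,\qquad
Q_t\bullet X(t)+c_t^\top x(t)
=t^2\Bigl((1-\epsilon)f(p)-\frac\epsilon{96}\Bigr)=-\frac{\epsilon t^2}{96}.
\end{equation}

\begin{proposition}\label{prop:pair}
If $s,t\in(0,1]$ and $(s-t)^2\ge\epsilon$, then no valid cut is violated by
both $(x(s),X(s))$ and $(x(t),X(t))$.
\end{proposition}

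\begin{proof}
Let $\ell$ be a valid cut of the form \eqref{eq:cut}, and put
$q(x)=\ell(x,xx^\top)$. The polynomial $\phi(r)=q(\frac12,r,1,1)$ has degree at
most two, is nonnegative on $[0,1]$, and has $d_2$ as its coefficient of $r^2$.
For $r\in(0,1]$ the vector $D_rZ$ lies in the box. Since $\ell$ is affine,
\eqref{eq:cert} gives
\[
\ell(x(r),X(r))
=(1-\epsilon)\phi(r)+\epsilon\,\E\,q(D_rZ)-\frac5{48}\epsilon r^2d_2
\ \ge\ \frac34\phi(r)-\frac5{48}\epsilon r^2d_2 .
\]
If $d_2\le0$, neither point violates the cut. If $d_2>0$, then
\[
\phi(s)+\phi(t)=2\phi\Bigl(\frac{s+t}2\Bigr)+\frac{d_2}2(s-t)^2
\ge\frac{\epsilon d_2}2,
\]
and so
$\ell(x(s),X(s))+\ell(x(t),X(t))\ge\bigl(\frac38-\frac5{24}\bigr)\epsilon d_2>0$.
\end{proof}

\begin{theorem}\label{thm:general-4}
For any $m\ge0$ valid cuts in dimension $n=4$, there is $t\in[\frac12,1]$ such
that $(Q_t,c_t)$ has optimal value $0$ in \eqref{eq:qp}, while \eqref{eq:sdp}
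has a feasible point of value at most $-1/(1536(m+1)^2)$.
\end{theorem}

\begin{proof}
Take $\epsilon=1/(4(m+1)^2)$ and $t_j=1-j\sqrt\epsilon\in[\frac12,1]$ for
$j=0,\dots,m$. By Proposition~\ref{prop:pair}, each of the $m$ cuts removes at
most one of the $m+1$ points $(x(t_j),X(t_j))$. Hence one of these points
satisfies all the cuts. By \eqref{eq:value}, it is feasible and has value
$-\epsilon t_j^2/96\le-\epsilon/384$ for the instance $(Q_{t_j},c_{t_j})$.
\end{proof}

\section{The relaxation gap in general dimension $n\ge4$}\label{sec:n}

Let $k=\lfloor n/4\rfloor$. Split the coordinates into $k$ blocks of four,
followed by $n-4k$ unused coordinates, and set
\[
Q_t^{(n)}=\Diag(Q_t,\dots,Q_t,0),\qquad c_t^{(n)}=(c_t,\dots,c_t,0).
\]
This instance lies in $\mathcal N_\infty^n$. Its objective separates over the
blocks, so its optimal value is $0$. It remains to duplicate the certificates,
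which we do in the two ways used by \citet{zw}.

\medskip
\noindent\textbf{Identical copies.} For general cuts, all blocks carry the same
vector.

\begin{theorem}\label{thm:general-n}
For every $n\ge4$ and every family of $m\ge0$ valid linear cuts, some instance
in $\mathcal N_\infty^n$ has relaxation gap at least
\[
\frac{\lfloor n/4\rfloor}{1536\,(m+1)^2}
=\Omega\Bigl(\frac n{(m+1)^2}\Bigr).
\]
\end{theorem}

\begin{proof}
Let $P\in\R^{n\times4}$ be the matrix of the map $x\mapsto(x,\dots,x,0)$. It
sends $[0,1]^4$ into $[0,1]^n$, so the functions $\ell_i(Px,PXP^\top)$ are $m$
valid cuts in dimension four. Let $t$ and $(x,X)$ be the parameter and the
feasible point that Theorem~\ref{thm:general-4} provides for them. Then
$(Px,PXP^\top)$ satisfies every $\ell_i$, and it lies in $\mathcal S_n$ because
$P(X-xx^\top)P^\top\succeq0$. Its value for the instance
$(Q_t^{(n)},c_t^{(n)})$ is $k(Q_t\bullet X+c_t^\top x)\le-k/(1536(m+1)^2)$.
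\end{proof}

\noindent\textbf{Independent copies.} For BQP valid cuts, the blocks carry
independent samples of $Z$.

\begin{theorem}\label{thm:bqp-n}
For every $n\ge4$, the instance $(Q_1^{(n)},c_1^{(n)})\in\mathcal N_\infty^n$
has relaxation gap at least $\lfloor n/4\rfloor/96$, even if all valid cuts with
$d_1,\dots,d_n\le0$ are imposed. These include all BQP valid cuts and the cuts
$X_{ii}\le x_i$.
\end{theorem}

\begin{proof}
Let $W=(Z^1,\dots,Z^k,0)$, where the $Z^j$ are independent copies of $Z$, and
let $\sigma=\frac5{48}(e_2,\dots,e_2,0)$. By \eqref{eq:lower}, the point
$x=\E W$, $X=\E[WW^\top]-\Diag(\sigma)$ satisfies all the stated cuts. By
independence, $X-xx^\top$ is block diagonal, with $k$ blocks equal to
$\bar X-\bar x\bar x^\top\succeq0$ and zeros elsewhere. Thus $(x,X)$ is
feasible, and by Proposition~\ref{prop:cert} each block contributes $-1/96$ to
its value.
\end{proof}

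\section{Roadmap to the construction}

The proofs are complete. This section only explains two of the choices made.

\medskip
\noindent\textbf{The scaling.} In the variables
$(2x_1,\,2x_2,\,1,\,2-2x_3,\,1-x_4)$, the function $4f$ is the quadratic form
of the symmetric Toeplitz matrix with first row $(1,-1,1,0,0)$. This is one of
the copositive $\{0,\pm1\}$ matrices of \citet{hp}; see also
\citet[Lemma~2.4]{sm}. Proposition~\ref{prop:nonneg} is thus a special case of
their theorem. Copositivity survives positive diagonal scaling, which is why
the minimizer can be moved without any perturbation analysis.

\medskip
\noindent\textbf{The weights.} Take any points $z^i$ of the box with
$\sum_i\beta_iz^i=e_2$, $\sum_i\beta_i=0$ and all $\beta_i\ne0$. For positive
probabilities $\mu_i$, the proof of Proposition~\ref{prop:cert} gives the gap
$(\sum_i\beta_i^2/\mu_i)^{-1}-\sum_i\mu_if(z^i)$. If $\delta>0$ and $\mu_i$ is
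proportional to $|\beta_i|/\sqrt{f(z^i)+\delta}$, this quantity is at least
$\delta$ exactly when $\sum_i|\beta_i|\sqrt{f(z^i)+\delta}\le1$. So it suffices
to find points with $\sum_i|\beta_i|\sqrt{f(z^i)}<1$. For our four points this
sum is $(2+\sqrt3)/4$, and our probabilities are simple fractions near those
prescribed for $\delta=1/96$.

\section{Conclusion}

Both lower bounds of \citet{zw} follow from one four-point distribution with one
lowered second moment. The argument makes the constant for general cuts
explicit and improves the constant for BQP valid cuts from $1/100$ to $1/96$.
We have not optimized either constant, and we do not claim that the dependence
on $m$ is sharp.

\begin{thebibliography}{99}

\bibitem[Bach(2019)]{bach}
F.~Bach. Submodular functions: from discrete to continuous domains.
\emph{Mathematical Programming}, 175:419--459, 2019.

\bibitem[Burer and Letchford(2009)]{bl}
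S.~Burer and A.~N. Letchford. On nonconvex quadratic programming with box
constraints. \emph{SIAM Journal on Optimization}, 20:1073--1089, 2009.

\bibitem[Burer et~al.(2026)]{bnw}
S.~Burer, K.~Natarajan, and R.~Willemsen. On the semidefinite representability
of continuous quadratic submodular minimization with applications to pricing
and moment problems. arXiv:2504.03996, revised September 2026.

\bibitem[Dickinson et~al.(2013)]{ddgh}
P.~J.~C. Dickinson, M.~D\"ur, L.~Gijben, and R.~Hildebrand. Scaling
relationship between the copositive cone and Parrilo's first level
approximation. \emph{Optimization Letters}, 7:1669--1679, 2013.

\bibitem[Hoffman and Pereira(1973)]{hp}
A.~J. Hoffman and F.~Pereira. On copositive matrices with $-1,0,1$ entries.
\emph{Journal of Combinatorial Theory, Series A}, 14:302--309, 1973.

\bibitem[Kaibel and Weltge(2015)]{kw}
V.~Kaibel and S.~Weltge. Lower bounds on the sizes of integer programs without
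additional variables. \emph{Mathematical Programming}, 154:407--425, 2015.
arXiv:1311.3255.

\bibitem[Kim and Kojima(2003)]{kk}
S.~Kim and M.~Kojima. Exact solutions of some nonconvex quadratic optimization
problems via SDP and SOCP relaxations. \emph{Computational Optimization and
Applications}, 26:143--154, 2003.

\bibitem[Padberg(1989)]{padberg}
M.~Padberg. The Boolean quadric polytope: some characteristics, facets and
relatives. \emph{Mathematical Programming}, 45:139--172, 1989.

\bibitem[Shaked-Monderer(2016)]{sm}
N.~Shaked-Monderer. SPN graphs: when copositive $=$ SPN. arXiv:1604.02172, 2016.

\bibitem[Zhang and Wang(2026)]{zw}
J.~Zhang and G.~Wang. On the $\Omega(n)$ SDP relaxation gap for submodular
box-constrained quadratic programming. arXiv:2609.03617, 2026.

\end{thebibliography}
\end{document}
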